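\documentclass[12pt,a4paper]{article}
\usepackage[DIV=13]{typearea}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\vpsi}{\bm\psi}
\newcommand{\vpi}{\bm\pi}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Autoregressive Approximations of Nonstationary Fractional Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
To cast a fractional factor model in state space form, \citet{Har2020} replaces the fractional difference by an autoregressive polynomial whose impulse responses are fitted to the fractional ones over the $T$ sample periods. We determine what this calibration can achieve with $v$ lags and no explosive roots. For every non-integer integration order $d>1/2$, the relative mean squared error vanishes if and only if $\liminf v/T\ge1$. For $\log T\ll v\ll T$ it converges to a positive constant that does not depend on the lag order. For $1/2<d<1$ we find two further thresholds. The approximation is asymptotically no better than the zero process until $v$ reaches about $\kappa^{-1}\log T$, where $\kappa>0$ solves $e^{(1-d)\kappa}+e^{-d\kappa}=2$. Moreover, the one-step mean squared prediction error of the calibrated autoregression diverges whenever $v=o(T^{(2-2d)/(3-2d)})$, although that of a random walk forecast stays bounded.

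\paragraph{Keywords.}
Fractional integration, state space model, autoregressive approximation, long memory, forecasting

\paragraph{JEL-Classification.}
C22, C32, C53

\section{Introduction}
Latent fractionally integrated factors are expensive to filter, since their exact state vector grows with the sample size. The traditional remedy truncates the moving average or the autoregressive representation \citep[cf.][]{ChaPal1998}. \citet{HarWei2020} instead calibrate a small ARMA model by minimizing its mean squared distance from the fractional process, and document its accuracy numerically.

In the dynamic fractional factor model of \citet{Har2020}, this calibration is applied to a pure AR(5), which can then be multiplied with the short-run polynomial of the factor. The resulting object is unusual. It is neither a truncation nor a linear projection, since all its coefficients are chosen to fit impulse responses up to the end of the sample. How well can such an autoregression imitate a nonstationary fractional process, what do additional lags buy, and does it remain a sensible forecasting model?

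The literature we know of addresses neighboring questions. For stationary long memory, \citet{Pos2007} studies estimated autoregressions of growing order. \citet{Son2026} shows for $0<d<1/2$ that the excess forecast risk is of order $1/v$ with $v$ lags and root-exponentially small in the dimension of a general linear state. For persistent data, the scaling limits of nearly unstable autoregressions are known when the order is fixed \citep{Phi1987,MeePapZui1999}. Closest to our work, \citet{JaiRos2015} consider AR($\infty$) processes with non-negative coefficients of a fixed shape, and obtain Ornstein--Uhlenbeck limits for light tails and fractional limits for heavy tails. Once moving average terms are admitted, roots near unity generate a very rich class of limits \citep{DouMue2021}, and sums of exponentials approximate fractional kernels well \citep{AbiElE2019}. None of these results restricts a pure autoregression whose order and signed coefficients vary freely with $T$.

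We obtain such restrictions for all autoregressions without explosive roots. For non-integer $d>1/2$, a consistent approximation needs asymptotically all $T$ lags. The same is true if one only asks for convergence in distribution to type II fractional Brownian motion under an arbitrary normalization. Between the orders $\log T$ and $T$ the error stays on a plateau. For $1/2<d<1$ we locate, with the exact constant, the logarithmic order at which the approximation starts to be useful, and for a discounted version of the criterion we give the plateau in closed form. In the same range of $d$, we find the exact power of $T$ at which a useful fit of the impulse responses becomes compatible with bounded forecast errors. The main tool for the first result is an identity between the roots of an autoregression and its first impulse responses, which requires no information on the responses beyond the sample.

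Section \ref{sec:2} sets up the problem. Section \ref{sec:3} describes the approximation error, section \ref{sec:4} turns to forecasting, and section \ref{sec:5} concludes. All proofs are in the appendix.

\section{Calibrated Autoregressions}\label{sec:2}
Write $(1-z)^b=\sum_{j\ge0}\pi_j(b)z^j$, fix $d>1/2$, and abbreviate $\pi_j=\pi_j(-d)$. Recall that $\pi_j>0$ and $\pi_j\sim j^{d-1}/\Gamma(d)$. Let $\cA_v$, $v\geq1$, be the set of real polynomials
\[
a(z)=\prod_{l=1}^v(1-\alpha_lz),\qquad |\alpha_l|\le1 .
\]
Thus unit roots and orders below $v$ are allowed, but explosive roots are not. This matches the practice of \citet{HarWei2020}, who report stationary solutions for $d<1$ and impose unit roots otherwise. With $1/a(z)=\sum_{j\ge0}\psi_jz^j$ and $\zeta_t\sim\mathrm{NID}(0,1)$, the type II fractional process and its approximation are
\[
x_t=\sum_{j=0}^{t-1}\pi_j\zeta_{t-j},\qquad \tilde x_t=\sum_{j=0}^{t-1}\psi_j\zeta_{t-j},
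\]
both being zero for $t\le0$.

For a weight function $w$ put $w_j=w(j/T)$ and $\langle\vpsi,\vpi\rangle_T=\sum_{j\ge0}w_j\psi_j\pi_j$, with norm $\norm{\cdot}_T$. We consider two weights:
\begin{align*}
w(t)&=(1-t)_+: & \norm{\vpsi-\vpi}_T^2&=\frac1T\sum_{t=1}^T\mathrm E(\tilde x_t-x_t)^2,\\
w(t)&=e^{-t}: & \norm{\vpsi-\vpi}_T^2&=(1-e^{-1/T})\sum_{t\ge1}e^{-(t-1)/T}\,\mathrm E(\tilde x_t-x_t)^2 .
\end{align*}
The first is the \emph{sample criterion} used by \citet{Har2020}. The second is a \emph{discounted criterion} with the same time scale. The relative error and its minimum are
\[
R_T(a)=\frac{\norm{\vpsi-\vpi}_T^2}{\norm{\vpi}_T^2},\qquad R_T^*(v)=\min_{a\in\cA_v}R_T(a).
\]
Minimizers exist by compactness, and we call them \emph{calibrated autoregressions}. The value one is the relative error of replacing $x_t$ by zero, and $R_T^*(v)<1$ because $a=1$ is admissible.

On the time scale $T$, the fractional impulse responses become
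\[
g(t)=t^{d-1}/\Gamma(d),
\]
which has Laplace transform $s^{-d}$. For functions on $(0,\infty)$ we write $\norm h_w^2=\int h^2w\rd t$.

\section{Approximation Quality}\label{sec:3}
We go through the lag orders from large to small.

\subsection{Consistency}
With $T-1$ lags the fractional process can be reproduced exactly within the sample. It turns out that no fixed share of these lags can be saved.

\begin{Theorem}[Consistency]\label{th:1}
Let $d>1/2$ be non-integer and let $v_T$ be any sequence of lag orders. The following are equivalent.
\begin{enumerate}
\item[(i)] $R_T^*(v_T)\to0$ under the sample criterion.
\item[(ii)] For some $a_T\in\cA_{v_T}$ and $c_T\in\mathbb R$, the finite-dimensional distributions of $c_T\tilde x_{\lceil tT\rceil}$, $0<t\le1$, converge to those of $\int_0^tg(t-u)\rd B(u)$, where $B$ is standard Brownian motion.
\item[(iii)] $\liminf v_T/T\ge1$.
\end{enumerate}
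\end{Theorem}

The obstruction is the absence of moving average terms. An ARMA($k,k$) model can have $\psi_0=1$ and $\psi_j=T^{d-1}\sum_{l\le k}c_le^{-\lambda_lj/T}$ for $j\ge1$, with $\lambda_l>0$. Since exponentials span a dense subspace of $L^2(w)$, its limiting error can be made arbitrarily small with an order that does not depend on $T$.

\subsection{Intermediate Lag Orders}
Let $\cK$ be the cone of impulse responses of continuous-time autoregressions, that is, of functions $h$ with Laplace transform $1/P$ for a real polynomial
\[
P(s)=P_0\prod_{l=1}^k(s+\lambda_l),\qquad k\ge1,\quad P_0>0,\quad \re\lambda_l\ge0 .
\]
Define $\rho_w(d)=\inf_{h\in\cK}\norm{h-g}_w^2/\norm g_w^2$.

\begin{Theorem}[Plateau]\label{th:2}
Let $d>1/2$ and use either criterion.
\begin{enumerate}
\item[(a)] If $v_T/T\to0$, then $\liminf R_T^*(v_T)\ge\rho_w(d)$. If also $v_T/\log T\to\infty$, then $R_T^*(v_T)\to\rho_w(d)$.
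\item[(b)] If $d$ is not an integer, then $0<\rho_w(d)<1$.
\item[(c)] For the discounted criterion and $1/2<d<1$,
\begin{equation}\label{eq:rho}
\rho_w(d)=1-\frac{\Gamma(d)^2}{\Gamma(2d)}\Big(2-\frac1d\Big)^{2d},
\end{equation}
and the infimum is attained by a multiple of $e^{-\lambda t}$ with $\lambda=(1-d)/(2d-1)$.
\end{enumerate}
\end{Theorem}

Hence $T^{0.99}$ lags are asymptotically no better than $\log^2T$ lags. In case (c), neither improves on a suitably rescaled AR(1) with a root local to unity.

\subsection{Small Lag Orders}
The calibration does not allow for rescaling, since $\psi_0=1$. For $d<1$ the distant impulse responses are small, so lags have to be spent on shrinking the contribution of the root near unity. To state the cost, note that for $1/2<d<1$ the function
\[
\Phi(u)=e^{(1-d)u}+e^{-du}
\]
is strictly convex with $\Phi(0)=2$, $\Phi'(0)<0$ and $\Phi(\infty)=\infty$. Let $\kappa$ be the unique positive solution of $\Phi(\kappa)=2$.

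\begin{Theorem}[Reach of an autoregression]\label{th:3}
Let $1/2<d<1$ and use either criterion. There are $K$ and $T_0$, depending only on $d$, such that for all $T\ge T_0$ and $v\ge1$
\[
\frac1K\min\Big\{1,\frac{e^{\kappa v}}{(2v)^KT}\Big\}^{2d-1}\le1-R_T^*(v)\le K\min\Big\{1,\frac{(2v)^Ke^{\kappa v}}{T}\Big\}^{2d-1}.
\]
\end{Theorem}

Up to powers of $v$, an AR($v$) therefore explains as much variation as the first $e^{\kappa v}$ fractional impulse responses do.

\begin{corollary}\label{cor:1}
In the setting of theorem \ref{th:3}, there is a constant $K'$ such that $R_T^*(v_T)\to1$ if $v_T\le\kappa^{-1}\log T-K'\log\log T$, whereas $\limsup R_T^*(v_T)<1$ if $v_T\ge\kappa^{-1}\log T+K'\log\log T$. In the latter case, if $v_T=o(T)$ and the criterion is discounted, $R_T^*(v_T)$ converges to \eqref{eq:rho}.
\end{corollary}

For $d=3/4$, for example, the limit of the discounted error drops from $1$ to $0.078$ at about $0.41\log T$ lags and stays there for all larger orders that are $o(T)$.

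\section{Forecasting}\label{sec:4}
Suppose that the autoregression is used to predict the fractional process one step ahead. Its mean squared prediction error at the end of the sample is
\[
V_T(a)=\mathrm E\big(a(L)x_T\big)^2=\sum_{j<T}b_j^2,\qquad b(z)=\sum_{j\geq0} b_jz^j=a(z)(1-z)^{-d}.
\]
The optimal value is one. For $1/2<d<1$ the random walk forecast $a(z)=1-z$ has $V_T\le2$, since $\sum_{j\ge1}|\pi_j(1-d)|=1$.

\begin{Theorem}[Forecast errors]\label{th:4}
Let $1/2<d<1$, put $\nu=(2-2d)/(3-2d)$, and use either criterion.
\begin{enumerate}
\item[(a)] There is $c>0$, depending only on $d$, such that every $a\in\cA_v$ with $v\le T/2$ and $R_T(a)\le1$ satisfies
\[
V_T(a)\ge c\max\Big\{\big(1-R_T(a)\big)^{\frac{2-2d}{2d-1}}\,\frac{T^{2-2d}}{v^{3-2d}},\ \frac{T^{(2d-1)(1-d)}}{v^{d(3-2d)}}\Big\}.
\]
\item[(b)] If $v_T=o(T^\nu)$, then $V_T(a_T)\to\infty$ for every sequence of calibrated autoregressions $a_T\in\cA_{v_T}$.
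\item[(c)] If $v_T/T^\nu\to\infty$, there are $a_T\in\cA_{v_T}$ with $V_T(a_T)\to1$ and $\limsup R_T(a_T)<1$. Under the discounted criterion they can be chosen so that $R_T(a_T)\to\rho_w(d)$.
\end{enumerate}
\end{Theorem}

By (a) and (c), $\nu$ is the exact exponent at which a non-trivial fit of the impulse responses becomes compatible with bounded forecast errors. For a calibrated AR(5), the prediction error grows at least like $T^{(2d-1)(1-d)}$.

This is in line with table 1 of \citet{Har2020}. The specification that uses the AR(5) approximation is the best model for none of the 112 series at horizons one and two, but for 17 series at horizon twelve. Theorem \ref{th:4} does not establish the cause of this pattern, since it is asymptotic and the empirical model also contains estimated loadings and short-run dynamics.

\section{Conclusion}\label{sec:5}
For $1/2<d<1$, three lag orders govern the approximation of a fractional factor by an autoregression without explosive roots. About $\kappa^{-1}\log T$ lags are needed to capture any share of its variation, about $T^\nu$ to do so while forecasting well, and about $T$ to capture all of it. The last statement holds for every non-integer $d>1/2$.

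We have not determined whether a single exponential also attains the plateau under the sample criterion, nor whether explosive roots can lower it. The forecast errors of exact minimizers above the order $T^\nu$, and those of calibrated ARMA models, are also left for future research.

\appendix
\section{Proof of Theorem \ref{th:1}}
Throughout the appendix, $c$ and $C$ are positive constants that do not depend on $T$ or $v$ and may change between occurrences. Let $g_T(t)=T^{1-d}\pi_{\lfloor tT\rfloor}$. By dominated convergence, $g_T\to g$ in $L^2(e^{-t}\rd t)$ and $T^{1-2d}\norm\vpi_T^2\to\norm g_w^2$.

The compactness argument in step 2 below is modelled on the classical theory of limits of polynomials with zeros in a half-plane \citep[chapter 1]{Bra1968}. Step 1 makes it applicable when only the impulse responses within the sample are controlled.

\begin{lemma}\label{le:rigid}
Let $d>1/2$ and $0\le\theta<\tau<1$. Suppose that along a subsequence $a_T\in\cA_{v_T}$, $v_T/T\to\theta$, and $k_T\psi_{\lfloor tT\rfloor}\to g$ weakly in $L^2(0,\tau)$ for some real $k_T$. Then $d$ is an integer.
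\end{lemma}

\begin{proof}
Write $a=a_T$, $v=v_T$ and $n=\lfloor\tau T\rfloor$. Weak convergence implies $k_T^2\sum_{j<n}\psi_j^2\le CT$.

\emph{Step 1: a bound on the roots.}
The power sums $p_j=\sum_l\alpha_l^j$, with $p_0=v$, are real. Let $\mu$ be the sum of the harmonic measures of the unit circle seen from the $\alpha_l$, with a point mass if $|\alpha_l|=1$. This is a positive measure on $(-\pi,\pi]$ with $\int e^{ij\omega}\rd\mu=p_{|j|}$. Newton's identities read
\begin{equation}\label{eq:newton}
j\psi_j=\sum_{i=1}^jp_i\psi_{j-i}.
\end{equation}
For $S_m(\omega)=\sum_{j\le m}\psi_je^{ij\omega}$ they give
\begin{equation}\label{eq:identity}
\int|S_m|^2\rd\mu=\sum_{i,j\le m}\psi_i\psi_jp_{|i-j|}=\sum_{j\le m}(v+2j)\psi_j^2 .
\end{equation}
Fix a smooth $\varphi\ge0$, not identically zero, with compact support in $(0,\tau)$. Substituting $\psi_j=(S_j-S_{j-1})e^{-ij\omega}$, summing by parts and applying the Cauchy--Schwarz inequality yields, for every $\omega$,
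\[
\Big|\sum_j\psi_j\varphi(j/T)\Big|^2\le CT^{-1}(1+T^2\omega^2)\sum_{m<n}|S_m(\omega)|^2 .
\]
Divide by $1+T^2\omega^2$ and integrate against $\mu$. By \eqref{eq:identity} the right side becomes at most $CT\sum_{j<n}\psi_j^2\le CT^2/k_T^2$. Since $k_TT^{-1}\sum_j\psi_j\varphi(j/T)\to\int g\varphi>0$, we obtain
\begin{equation}\label{eq:mu}
\int\frac{\rd\mu(\omega)}{1+T^2\omega^2}\le C .
\end{equation}

\emph{Step 2: an entire limit.}
Write $s=\xi+iy$ and $A_T(s)=a(e^{-s/T})/a(e^{-1/T})$. For $\xi>0$ let $\Lambda_T=A_T'/A_T=T^{-1}\sum_{j\ge1}p_je^{-js/T}$. Then
\[
\Lambda_T(s)+\frac v{2T}=\frac1{2T}\int\frac{1+e^{i\omega-s/T}}{1-e^{i\omega-s/T}}\rd\mu(\omega)
\]
has positive real part. Its value at $s=1$ is real. It is bounded by \eqref{eq:mu}, because the Poisson kernel at radius $e^{-1/T}$ is at most $CT/(1+T^2\omega^2)$. Schwarz's lemma for the half-plane now gives
\begin{equation}\label{eq:Lambda}
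|\Lambda_T(s)|\le C|s+1|^2/\xi,\qquad\xi>0 .
\end{equation}
In particular, $A_T$ and $1/A_T$ are locally bounded on $\xi>0$, uniformly in $T$.

Next, $e^{vs/(2T)}A_T(s)$ is a constant multiple of $\prod_l(e^{s/(2T)}-\alpha_le^{-s/(2T)})$. The squared modulus of the $l$-th factor is $e^{\xi/T}+|\alpha_l|^2e^{-\xi/T}-2\re(\alpha_le^{-iy/T})$. As $|\alpha_l|\le1$, it does not decrease when $\xi$ is replaced by any $\xi'\ge|\xi|$. Hence the $A_T$ are locally bounded on all of $\mathbb C$. By Montel's theorem a subsequence converges to an entire function $A$ with $A(1)=1$, without zeros in $\xi>0$, and with
\begin{equation}\label{eq:reflect}
|A(\xi+iy)|\le e^{\theta(\xi'-\xi)/2}|A(\xi'+iy)|,\qquad\xi'\ge|\xi| .
\end{equation}
Moreover, $\Lambda_T\to\Lambda=A'/A$ on $\xi>0$.

\emph{Step 3: identification.}
Let $F_T(s)=k_TT^{-1}\sum_{j<n}\psi_je^{-js/T}$. On $\xi\ge0$, the functions $F_T$ and $F_T'$ are uniformly bounded and converge pointwise to $F(s)=\int_0^\tau g(t)e^{-st}\rd t$ and $F'$. By \eqref{eq:newton}, $\Lambda_TF_T+F_T'$ is a power series in $e^{-s/T}$ whose first $n$ coefficients vanish. Thus $s^{-2}e^{ns/T}(\Lambda_TF_T+F_T')$ is bounded and analytic on $\xi\ge1$ for each $T$. By \eqref{eq:Lambda} its modulus is at most $C$ on the line $\xi=1$, and hence on the whole half-plane. In the limit, $|\Lambda F+F'|\le C|s|^2e^{-\tau\xi}$ for $\xi\geq1$. There we also have $F=s^{-d}+O(e^{-\tau\xi})$ and $F'=-ds^{-d-1}+O(e^{-\tau\xi})$. Using \eqref{eq:Lambda} again,
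\begin{equation}\label{eq:close}
|\Lambda(s)-d/s|\le C|s|^{d+2}e^{-\tau\xi},\qquad\xi\ge1 .
\end{equation}

\emph{Step 4: rigidity.}
Let $J=4(d+2)/\tau$ and $U=\{\xi\ge J\log(e+|y|)\}$. On $U$ the bound in \eqref{eq:close} is at most $Ce^{-\tau\xi/2}$. For $s\in U$, integrate $\Lambda-d/s$ along the segments from $1$ to $X$, to $X+iy$, and to $s$, and let $X\to\infty$. This shows that $|A(s)|\le C|s|^d$ on $U$. Then \eqref{eq:reflect} with $\xi'=\max\{|\xi|,J\log(e+|y|)\}$ gives
\[
|A(s)|\le C(1+|s|)^Ce^{\theta\max(-\xi,0)},\qquad s\in\mathbb C,
\]
and by Cauchy's estimate the same holds for $A'$.

Fix $\theta'\in(\theta,\tau)$ and consider the entire function $e^{\theta's}(sA'(s)-dA(s))$. It has polynomial growth on $\xi\le1$. On $\xi\ge1$ it equals $e^{\theta's}sA(s)(\Lambda(s)-d/s)$, so by \eqref{eq:close} it has polynomial growth there too, and it tends to zero along the positive axis. By Liouville's theorem it vanishes. Thus $A(s)=s^d$ on $\xi>0$. Since $A$ is entire, $d$ is an integer.
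\end{proof}

\begin{proof}[Proof of theorem \ref{th:1}]
Assume (iii). Put $k=\lfloor d\rfloor$, $m=v_T-k$ and $a_T(z)=(1-z)^k\sum_{j\le m}\pi_j(d-k)z^j$. The $\pi_j(d-k)$, $j\ge1$, are negative and sum to $-1$. Hence $a_T\in\cA_{v_T}$, and a geometric expansion shows that $0\le\psi_j\le\pi_j$, with equality for $j\le m$. Therefore $\sum_{j<T}(\psi_j-\pi_j)^2=o(T^{2d-1})$. This gives (i). Together with $g_T\to g$, it also gives convergence of the covariances in (ii) for $c_T=T^{1/2-d}$.

If (iii) fails, pass to a subsequence with $v_T/T\to\theta<1$. Under (i), the minimizers satisfy $T^{1-d}\psi_{\lfloor tT\rfloor}\to g$ in $L^2(0,\tau)$ for each $\tau<1$, contradicting lemma \ref{le:rigid}.

Under (ii), put $f_T(t)=c_T\sqrt T\psi_{\lfloor tT\rfloor}$ and $t_T=\lceil tT\rceil/T$. The covariance at times $r\le t$ is $\int_0^{r_T}f_T(u)f_T(u+t_T-r_T)\rd u$. By Gaussianity it converges to $\int_0^rg(u)g(u+t-r)\rd u$. Taking $r=t=1$ shows that $f_T$ is bounded in $L^2(0,1)$. Thus the covariances are uniformly bounded, $\sup_{[0,1)}|f_T|=O(\sqrt T)$, and a subsequence of $f_T$ has a weak limit $f$.

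Integrate the covariance over $t\in(r,r+\delta)$, where $r+\delta<1$. The integral of its second factor is $\int_u^{u+\delta}f_T+O(T^{-1/2})$. This converges pointwise and boundedly in $u$, and so strongly in $L^2$. Therefore
\[
\int_0^rf(u)\int_u^{u+\delta}f(u')\rd u'\rd u=\int_0^rg(u)\int_u^{u+\delta}g(u')\rd u'\rd u .
\]
Differentiation gives $f(u)f(u')=g(u)g(u')$ almost everywhere, so $f=\pm g$. This again contradicts lemma \ref{le:rigid}.
\end{proof}

\section{Two Lemmas on Polynomials}
The constant $\kappa$ comes from a trade-off: a polynomial in $\cA_v$ can be very large somewhere on the unit disc only if it is very small elsewhere. The next two lemmas quantify this from both sides by classical means. The polynomial in the second is the partition function of the periodic Ising chain, whose zeros lie on a circular arc \citep{LeeYan1952}. For $0<\beta,\sigma<1$ with $\beta^2+\sigma^2=1$ and $f\in\mathbb C$, expanding both sides shows that
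\begin{equation}\label{eq:circle}
|f(f-1)|^2-|f-\beta^2|^2=(|f|^2-\beta^2)(|f-1|^2-\sigma^2).
\end{equation}

\begin{lemma}\label{le:ext}
Let $p\in\cA_v$, $0<m\le\min_{|z|\le1}|p(z)|$ and $1\le M\le\max_{|z|\le1}|p(z)|$. Then $M^{1/v}+(m^2/M)^{1/v}\le2$.
\end{lemma}

\begin{proof}
Let $f=p^{1/v}$ with $f(0)=1$, fix $0<\beta<m^{1/v}$, and put $\Omega=f(f-1)/(f-\beta^2)$. This function is analytic near the closed disc and $\Omega(0)=0$. Suppose that $|\Omega|$ takes the value one on the closed disc, and let $z_0$ be such a point of least modulus. The lemma of \citet{Jac1971} states that if an analytic function with $\Omega(0)=0$ attains its positive maximum modulus over $|z|\le|z_0|$ at $z_0$, then $k=z_0\Omega'(z_0)/\Omega(z_0)$ is real and $k\ge1$. By \eqref{eq:circle}, $f(z_0)=1+\sigma e^{i\phi}$ for some real $\phi$. At $z_0$ we therefore have
\[
k=\frac{zf'}f\Big(1+\frac f{f-1}-\frac f{f-\beta^2}\Big)=\frac{zf'}f\cdot\frac{2(\sigma+\cos\phi)}{\sigma+e^{i\phi}},
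\]
so that $\re(zf'/f)=k/2\ge1/2$. But $zf'/f$ is an average of terms $-\alpha_lz/(1-\alpha_lz)$ with $|\alpha_lz|<1$, each of which has real part below $1/2$.

Hence $|\Omega|<1$ on the closed disc, and \eqref{eq:circle} gives $|f-1|<\sigma$. Letting $\beta\uparrow m^{1/v}$ yields $(M^{1/v}-1)^2\le1-m^{2/v}$, which is the claim.
\end{proof}

\begin{lemma}\label{le:ising}
Let $0<\sigma<1$, $\beta=\sqrt{1-\sigma^2}$ and $1\le M\le(1+\sigma)^n/e$. There is $q\in\cA_n$ with non-negative coefficients, $q(1)=M$, and $|q(z)|\ge\beta^n/3$ for $|z|\le e^{1/(2n)}$.
\end{lemma}

\begin{proof}
The polynomial
\[
Z(z)=\operatorname{tr}\begin{pmatrix}1&\sigma\\ \sigma z&z\end{pmatrix}^{n}=f_+^n+f_-^n
\]
has degree $n$, non-negative coefficients, $Z(0)=1$ and $Z(1)\ge(1+\sigma)^n$. The eigenvalues $f_\pm$ solve $f(f-1)=z(f-\beta^2)$. For $|z|<1$, \eqref{eq:circle} and Rouch\'e's theorem on the circle $|f|=\beta$ show that one of them, $f_+$, has modulus above $\beta$. Since $f_+f_-=\beta^2z$, we get $|f_-/f_+|\le|z|$ and $|Z(z)|\ge\beta^n(1-|z|^n)$. As $Z(e^{-1/n})\ge Z(1)/e\ge M$, there is $r\in[0,e^{-1/n}]$ with $Z(r)=M$. Take $q(z)=Z(rz)$ and note that $1-e^{-1/2}>1/3$.
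\end{proof}

\section{Proof of Theorem \ref{th:2}}
From now on let $h_T(t)=T^{1-d}\psi_{\lfloor tT\rfloor}$. Since $w_{\lfloor tT\rfloor}\to w(t)$ and $w_{\lfloor tT\rfloor}\le e^{1-t}$, for either criterion
\begin{equation}\label{eq:transfer}
h_T\to h\ \text{ in }L^2(e^{-t}\rd t)\quad\Longrightarrow\quad R_T(a_T)\to\norm{h-g}_w^2/\norm g_w^2 .
\end{equation}
Let $k_\eta(t)=\eta^{-1}e^{-t/\eta}1_{\{t\ge0\}}$, which has Laplace transform $1/(1+\eta s)$. Convolution with $k_\eta$ maps $\cK$ into itself. It is a contraction of $L^2(w)$ because $w$ is non-increasing, and $k_\eta*h\to h$ as $\eta\to0$ for $h\in L^2(e^{-t}\rd t)$.

\paragraph{Lower bound in (a).}
Let $a_T$ be a minimizer, so that $\norm\vpsi_T^2\le CT^{2d-1}$. For fixed $\eta$ put
\[
h_T^\eta(t)=T^{-d}\sum_j\psi_j\,k_\eta\big(t-(j+v)/T\big).
\]
Its Laplace transform is the reciprocal of $T^d(1+\eta s)\prod_l(e^{s/T}-\alpha_l)$. Replacing $e^{s/T}$ by $(1+s/(mT))^m$ gives a real polynomial $P_m$ with positive leading coefficient and no zeros in $\re s>0$. For fixed $T$, on the line $\re s=1/2$, $|1/P_m|$ is bounded by a multiple of $1/|1+\eta s|$ uniformly in $m$. Letting $m\to\infty$, dominated convergence and Plancherel's theorem show that $h_T^\eta$ lies in the $L^2(w)$-closure of $\cK$.

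We have $h_T^\eta-k_\eta*h_T=T^{-d}\sum_j\psi_j\delta_T(\cdot-j/T)$, where $\delta_T=k_\eta(\cdot-v/T)-k_\eta*(T1_{[0,1/T)})$. This function vanishes for $t<0$ and is bounded by $C_\eta e^{-t/\eta}$. Moreover $\int|\delta_T|\to0$ because $v/T\to0$. Using $\sum_j|\delta_T(t-j/T)|\le C_\eta T$ and the Cauchy--Schwarz inequality,
\[
\norm{h_T^\eta-k_\eta*h_T}_w^2\le C_\eta T^{1-2d}\norm\vpsi_T^2\int|\delta_T|\to0 .
\]
Consequently
\[
\rho_w(d)^{1/2}\norm g_w\le\norm{h_T^\eta-g}_w\le\norm{h_T-g_T}_w+\norm{k_\eta*g-g}_w+o(1).
\]
Since $\norm{h_T-g_T}_w^2\le T^{1-2d}\norm{\vpsi-\vpi}_T^2$, the bound follows by letting $T\to\infty$ and then $\eta\to0$.

\paragraph{Upper bound in (a).}
Fix $h\in\cK$ with polynomial $P$. After repeated convolution with $k_\eta$, which changes $h$ arbitrarily little, we may assume that its degree $k$ exceeds $d$. Apply lemma \ref{le:ising} with $M=P_0T^{k-d}$ and $n=\lceil\log(eM)/\log(1+\sigma)\rceil=O(\log T)$. Because $\log(1/\beta)/\log(1+\sigma)\to0$ as $\sigma\to0$, we can fix $\sigma$ so that $\beta^{-n}\le CT^\epsilon$ with $\epsilon<d-1/2$. For large $T$,
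\[
a_T(z)=q(z)\prod_{l=1}^k(1-e^{-\lambda_l/T}z)\in\cA_{v_T}.
\]
Non-negativity of the coefficients gives $|q(e^{-s/T})/q(1)-1|\le n|s|/T$ for $\re s>0$. Thus $T^da_T(e^{-s/T})\to P(s)$, and the Laplace transform of $h_T$ converges pointwise to that of $h$. By Parseval's identity,
\[
T^{1-2d}\sum_j\psi_j^2e^{-j/T}=\frac1{2\pi}\int_{-\pi T}^{\pi T}\big|T^da_T(e^{-s/T})\big|^{-2}\rd y,\qquad s=\tfrac12+iy .
\]
On this segment $T|1-e^{-(s+\lambda_l)/T}|\ge c|s|$. Where $|s|\le T/(2n)$, the integrand is therefore at most $C|s|^{-2k}$. The remaining part contributes at most $CT^{1-2d}n^{2k}\beta^{-2n}\to0$. So the right side converges to $\int h^2e^{-t}\rd t$.

Hence the norms of $h_T$ in $L^2(e^{-t}\rd t)$ converge to that of $h$. Convergence of the Laplace transforms then gives weak, and so strong, convergence. Now apply \eqref{eq:transfer} and take the infimum over $h$.

\paragraph{Part (b).}
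If $\rho_w(d)=0$, then $R_T^*(\lceil\sqrt T\rceil)\to0$ by (a). Since $(1-t)_+\le e^{-t}$, this contradicts theorem \ref{th:1} for either weight. A small positive multiple of $e^{-t}$ shows that $\rho_w(d)<1$.

\paragraph{Part (c).}
Let $w(t)=e^{-t}$ and $h\in\cK$ with $\norm h_w=1$. Applying the Cauchy--Schwarz inequality to $1/P(s)=\int he^{-st}\rd t$ gives $P(s)\ge\sqrt{2s-1}$ for $s>1/2$. The ratio $P(s)/\sqrt{2s-1}$ diverges at both ends of $(1/2,\infty)$, so it has a minimum $m\ge1$ at some point $1+\lambda$ with $\lambda>-1/2$. The coefficients of $P$ are non-negative, so $P$ is convex on $(0,\infty)$ and lies above its tangent at that point:
\[
P(s)\ge m\,\frac{s+\lambda}{\sqrt{1+2\lambda}}\ge\frac{s+\lambda}{\sqrt{1+2\lambda}},\qquad s>1/2 .
\]
With $c_d=1/(\Gamma(d)\Gamma(1-d))$ we have $g(t)=c_d\int_0^\infty e^{-ut}u^{-d}\rd u$. Therefore
\[
0<\langle h,g\rangle_w=c_d\int_0^\infty\frac{u^{-d}\rd u}{P(1+u)}\le\sqrt{1+2\lambda}\,(1+\lambda)^{-d}.
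\]
The right side is largest at $\lambda=(1-d)/(2d-1)>0$, where $h=\sqrt{1+2\lambda}\,e^{-\lambda t}$ attains it. Its square is then $(2d-1)^{2d-1}d^{-2d}$. As $\cK$ is a cone and $\norm g_w^2=\Gamma(2d-1)/\Gamma(d)^2$, formula \eqref{eq:rho} follows. \qed

\section{Proofs of Theorem \ref{th:3} and Corollary \ref{cor:1}}
In the rest of the appendix $1/2<d<1$, so that $\pi_j$ decreases from $\pi_0=1$. Write $a(z)=a(1)+(1-z)a^*(z)$, let $\norm\cdot_1$ be the sum of the absolute coefficients, and define
\[
Q=\max\{1,\norm{a^*}_1\},\qquad H=Q^{1/(1-d)},\qquad N=\norm\vpsi_T\ge1,
\]
\[
G=2\langle\vpsi,\vpi\rangle_T-N^2=(1-R_T(a))\norm\vpi_T^2 .
\]
The next lemma shows that $H$ limits the horizon over which $a$ can track the fractional process.

\begin{lemma}\label{le:hor}
If $a\in\cA_v$ and $R_T(a)\le1$, then $N^2\le CH^{2d-1}$ and $G\le CH^{2d-1}$. If in addition $H\le cT$, then $|a(1)|\ge cH^{-d}$. The constants depend only on $d$.
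\end{lemma}

\begin{proof}
Pair the coefficients of the identity $a(z)\sum\psi_jz^j=1$ with a finitely supported sequence $\varphi$ and sum by parts. This gives
\begin{equation}\label{eq:test}
\Big|\varphi_0-a(1)\sum_j\psi_j\varphi_j\Big|\le Q\sum_i|\psi_i|\sup_{j\ge i}|\varphi_j-\varphi_{j+1}| .
\end{equation}
Let $n=\lceil8Q^2N^2\rceil$. We claim that
\begin{equation}\label{eq:corr}
\langle\vpsi,\vpi\rangle_T\le CNn^{d-1/2}.
\end{equation}
For $n>T/2$ this follows from the Cauchy--Schwarz inequality, so let $n\le T/2$. Then $w_i\ge1/2$ for $i<n$, and $\sum_{i<n}|\psi_i|\le\sqrt{2n}N$. For $\varphi_j=(1-j/n)_+$, the right side of \eqref{eq:test} is at most $1/2$. Hence
\begin{equation}\label{eq:a1}
|a(1)|\ge1/(2\sqrt{2n}N).
\end{equation}

Next take $\varphi_j=\min\{j/n,1\}\,\pi_j\,(w_j-n/T)_+$, so that $\varphi_0=0$. We have $\pi_j-\pi_{j+1}=(1-d)\pi_j/(j+1)$ and $w_j-w_{j+1}\le C/\max\{T,j+1\}$. Thus $|\varphi_j-\varphi_{j+1}|\le Cm_j$, where $m_j=(j+1)^{d-1}/\max\{j+1,n\}$ is decreasing, and the increments vanish once $w_j\le n/T$. Splitting the sum at $T/2$,
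\[
\sum_{i:\,w_i>n/T}m_i^2/w_i\le Cn^{2d-3}+C(T/n)T^{2d-3}\le Cn^{2d-3}.
\]
The right side of \eqref{eq:test} is therefore at most $CQNn^{d-3/2}\le Cn^{d-1}$, and \eqref{eq:a1} gives $|\sum\psi_j\varphi_j|\le CNn^{d-1/2}$. Finally, since $\min\{w_j,n/T\}\le w_j^{3/2-d}(n/T)^{d-1/2}$,
\[
0\le w_j\pi_j-\varphi_j\le w_j\pi_j1_{\{j<n\}}+\pi_jw_j^{3/2-d}(n/T)^{d-1/2}.
\]
As $\sum_j\pi_j^2w_j^{2-2d}\le CT^{2d-1}$, the Cauchy--Schwarz inequality bounds $\sum_j|\psi_j|(w_j\pi_j-\varphi_j)$ by $CNn^{d-1/2}$ as well. This proves \eqref{eq:corr}.

Since $G\ge0$, \eqref{eq:corr} gives $N^2\le CQ^{2d-1}N^{2d}$, that is, $N^2\le CH^{2d-1}$. Then $n\le CH$, and the other two assertions follow from \eqref{eq:corr} and \eqref{eq:a1}.
\end{proof}

\begin{lemma}\label{le:one}
There is $K_1$, depending only on $d$, with the following property. For fixed $\gamma,\lambda>0$ and all large $D$, there is $a\in\cA_v$ with $v\le\kappa^{-1}\log D+K_1\log\log D$ and
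\[
\sum_j\big|\psi_j-\gamma D^{d-1}e^{-\lambda j/D}\big|=o(D^{d-1/2})\qquad\text{as }D\to\infty .
\]
\end{lemma}

\begin{proof}
Put $M=D^{1-d}/\gamma$, $\ell=\log(eM)/(1-d)=\log D+O(1)$, $J=6/(d-1/2)$ and $n=\lceil(\ell+J\log\ell)/\kappa\rceil$. Define $\sigma$ by $\log(1+\sigma)=(1-d)\ell/n$. This is less than $(1-d)\kappa<\log2$, and $(1+\sigma)^n=eM$. Let $q$ be the polynomial of lemma \ref{le:ising}.

We have $\log(1/\beta)=\chi(\log(1+\sigma))$ with $\chi(u)=-\frac12\log(1-(e^u-1)^2)$ for $0\le u<\log2$. The power series of $\chi$ has non-negative coefficients and starts with $u^2$, so $\chi(tu)\le t^2\chi(u)$ for $0\le t\le1$. The equation $\Phi(\kappa)=2$ gives $\chi((1-d)\kappa)=(d-1/2)\kappa$. Hence, for large $\ell$,
\[
n\log(1/\beta)\le\Big(d-\frac12\Big)\frac{\ell^2}{n\kappa}\le\Big(d-\frac12\Big)\Big(\ell-\frac J2\log\ell\Big),
\]
and $n^2\beta^{-n}\le C\ell^{-1}D^{d-1/2}$.

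Let $r=e^{-\lambda/D}$ and $a(z)=(1-rz)q(z)$, which has order $n+1$. Then
\[
\frac1{a(z)}-\frac1{M(1-rz)}=\frac{1/q(z)-1/q(1)}{1-z}\cdot\frac{1-z}{1-rz}.
\]
By Cauchy's estimate, the $j$-th coefficient of $1/q$ is at most $3\beta^{-n}e^{-j/(2n)}$ in modulus. So the first factor on the right has $\norm\cdot_1\le Cn^2\beta^{-n}$, while the second has $\norm\cdot_1\le2$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:3}]
Recall that $\norm\vpi_T^2$ is of exact order $T^{2d-1}$. The upper bound is trivial unless $v\le\kappa^{-1}\log T$, which we now assume. Let $a$ be a minimizer and $r=1-1/(2v)$. Since $|\psi_j|\le(j+1)^v$, lemma \ref{le:hor} gives, for $|z|\le r$ and large $T$,
\[
|1/a(z)|\le C\sqrt vN+\sum_{j>T/2}(j+1)^vr^j\le C\sqrt vH^{d-1/2}.
\]
On the other hand, $Q$ is at most $v^2$ times the largest absolute coefficient of $a$, and $r^v\ge1/2$. Hence $\max_{|z|\le r}|a(z)|\ge M$, where $M=H^{1-d}/(2v^2)$.

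If $M<1$, then $H\le(2v)^C$. Otherwise apply lemma \ref{le:ext} to $a(rz)$ with $m=cv^{-1/2}H^{1/2-d}$. As $m^2/M\ge cH^{-d}$, we obtain
\[
\Phi(v^{-1}\log H)\le2(Cv^2)^{1/v}\le2+Cv^{-1}\log(2v).
\]
By convexity $\Phi(u)\ge2+\Phi'(\kappa)(u-\kappa)$, with $\Phi'(\kappa)>0$. In both cases, therefore, $H\le(2v)^Ce^{\kappa v}$. The upper bound now follows from $G\le CH^{2d-1}$.

For the lower bound let $v$ be arbitrary and $D=\min\{T,(2v)^{-K}e^{\kappa v}\}$. It suffices to find $a\in\cA_v$ with $G\ge cD^{2d-1}$, where $c$ does not depend on $K$. If $D$ is below a fixed constant, take $a=1$, for which $G=1$. Otherwise use lemma \ref{le:one} with $\lambda=1$. Its polynomial has order at most $v-\kappa^{-1}K\log(2v)+K_1\log(\kappa v)\le v$ if $K$ is large. Since $D\le T$ and $\pi_j\le1$,
\[
\langle\vpsi,\vpi\rangle_T\ge(c\gamma-o(1))D^{2d-1},\qquad N^2\le(C\gamma^2+o(1))D^{2d-1}
\]
as $D\to\infty$, uniformly in $T\geq D$. A small fixed $\gamma$ completes the proof.
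\end{proof}

\begin{proof}[Proof of corollary \ref{cor:1}]
The first assertion follows from theorem \ref{th:3} when $K'>K/\kappa$. For $K'\ge K_1$, lemma \ref{le:one} with $D=T$ gives $a_T\in\cA_{v_T}$ with $h_T\to\gamma e^{-\lambda t}$ in $L^2$, for any $\gamma,\lambda>0$. The other assertions follow from \eqref{eq:transfer} and theorem \ref{th:2}.
\end{proof}

\section{Proof of Theorem \ref{th:4}}
\paragraph{Part (a).}
Write $V=V_T(a)\ge1$. Let $\bar a_k$ be the coefficients of $a(z)/(1-z)=(1-z)^{d-1}b(z)$. For $n\le T$,
\[
\sum_{k<n}|\bar a_k|\le\sum_{j<n}\pi_j(d-1)\sum_{j<n}|b_j|\le Cn^{3/2-d}\sqrt V .
\]
We have $\bar a_k=a(1)$ for $k\ge v$, and the coefficients of $a^*$ are $\bar a_k-a(1)$. Taking $n=2v$ gives $Q\le Cv^{3/2-d}\sqrt V$. Taking $n=T$ gives $|a(1)|\le CT^{1/2-d}\sqrt V$. With lemma \ref{le:hor}, we obtain
\[
V\ge cv^{2d-3}H^{2-2d},\qquad V\ge cT^{2d-1}H^{-2d},
\]
where the second inequality is trivial if $H>cT$. Inserting $H^{2d-1}\ge cG\ge c(1-R_T(a))T^{2d-1}$ into the first gives the first bound. The geometric mean of the two, with weights $d$ and $1-d$, eliminates $H$ and gives the second.

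\paragraph{Part (b).}
Along those $T$ with $v_T\le\log^2T$, the second bound in (a) diverges. Along the others, $1-R_T^*(v_T)\ge1/K$ for large $T$ by theorem \ref{th:3}, so the first bound diverges.

\paragraph{Part (c).}
Fix $\gamma,\lambda>0$ and choose $n\le v_T$ with $n/T^\nu\to\infty$ and $n/T\to0$. Let $q=q_1+\eta q_2$, where
\[
q_1(z)=\sum_{0\le j<n}\Big(1-\frac jn\Big)\pi_j(d-1)z^j,\qquad q_2(z)=\sum_{1\le j<n}\Big(1-\frac jn\Big)z^j,
\]
and $\eta$ is chosen so that $q(1)=T^{1-d}/\gamma$. Since $q_1(1)\le Cn^{1-d}$ and $\nu>1-d$, for large $T$ we have $0<\eta\le CT^{1-d}/n\to0$.

Let $z=e^{i\omega}$ with $|\omega|\le\pi$. Positivity of the Fej\'er kernel gives $\re q_2\ge-1/2$. Furthermore, $\re q_1$ is the Fej\'er mean of $\re(1-z)^{d-1}\ge c|\omega|^{d-1}$, and the kernel has mass at least $c$ on $[-1/n,1/n]$. Hence $\re q\ge c(|\omega|+1/n)^{d-1}$ for large $T$, and $q$ has no zeros in the closed disc. Put $r=e^{-\lambda/T}$ and $a_T(z)=(1-rz)q(z)\in\cA_n$.

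The coefficients of $q$ are non-negative, so $|q(z)-q(1)|\le q(1)\min\{n|\omega|,2\}$. Together with $|1-rz|\ge c|\omega|$ this gives
\[
\Big|\frac1{a_T(z)}-\frac1{q(1)(1-rz)}\Big|\le C(|\omega|+1/n)^{-d}.
\]
The squared $L^2$ norm of the right side is $O(n^{2d-1})=o(T^{2d-1})$. Thus $h_T\to\gamma e^{-\lambda t}$ in $L^2$, and the assertions on $R_T$ follow from \eqref{eq:transfer} and theorem \ref{th:2} for suitable $\gamma$ and $\lambda$.

For the forecast error, decompose
\[
b=r(1-z)^{1-d}q_1+r\eta(1-z)^{1-d}q_2+(1-r)(1-z)^{-d}q .
\]
By Abel summation, the partial sums of $\sum\pi_j(d-1)z^j$, and hence their averages $q_1$, are bounded by $C|\omega|^{d-1}$ and converge to $(1-z)^{d-1}$ for $\omega\ne0$. So the first term tends to one in $L^2$ by dominated convergence. Since $|q_2|\le C/(|\omega|+1/n)$, the second term has squared norm at most $C\eta^2n^{2d-1}\le CT^{2-2d}n^{2d-3}\to0$. The first $T$ coefficients of the third term have Euclidean norm at most $CT^{-1}T^{d-1/2}q(1)=O(T^{-1/2})$. Therefore $V_T(a_T)\to1$. \qed

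\end{document}
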